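# Rate Depth: The Worst-Case Risk of Averaging Multi-Rate Conformal Experts with Stable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal methods often avoid tuning a step size by averaging $K$ experts that run at different rates. In the long run, each expert violates its target on at most a fraction $\alpha'$ of days. For their average, the recent analysis of Conformal Adaptive Risk Masking (CARM) gives the union bound $K\alpha'$. We determine how far the factor $K$ can be lowered when a safe fallback exists and the experts' levels are averaged with weights that stay within a constant factor of a prior. The answer is the *rate depth* $N$: the number of rounds needed to empty the pool by discarding all experts faster than half the current mean rate. With fixed weights and immediate feedback, the long-run violation rate is at most $120N\alpha'$ on every stream. It is at least $N\alpha'/(4+N\alpha')$ on a periodic stream, provided the step sizes are small relative to the range of levels. For dyadic rates $\eta_k$ and weights proportional to $\eta_k^{-p}$, the depth has order $K$, $K/\log K$, $\log K$, $\log^*K$ or $1$, depending on $p$. The characterization extends to delayed, window-averaged feedback, with an upper-bound constant that depends on the delay and the window. An example shows that its linear dependence on the delay is necessary.

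## I. Introduction

A trust mask marks the pixels of a super-resolved field that are reliable enough to use. Conformal calibration can choose such a mask when the data are exchangeable [2]. On drifting streams, adaptive conformal inference (ACI) [3] and quantile tracking [4] instead adjust a threshold from observed violations. Their step size is hard to choose, so many methods run several step sizes in parallel and average the results. Examples include AgACI [5], deterministic DtACI [6], quantile ensembling [7], and the CARM method of Zhang et al. [1].

However, an average of valid experts need not be valid. Gibbs and Candès [6] prove long-run coverage when an expert is *sampled* using slowly changing weights. Gasparin and Ramdas [8] obtain a factor of two for *voting*, under a dependence condition on the weights. Liu et al. [9] control an averaged threshold under a negative-drift assumption on its errors. In a related negative result, Ding et al. [10] show that sorting calibrated trackers of different quantiles can destroy their calibration.

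The closest result is that of [1]. For arbitrary weights and any stream with a safe fallback, its proof bounds the long-run violation rate by $K\alpha'$. It then controls average risk at level $\alpha$ by solving $K\alpha'^2-(K+1)\alpha'+\alpha=0$, which forces $\alpha'\approx\alpha/(K+1)$. (The value $1-\sqrt{1-\alpha}$ in the statement of that theorem is the solution for $K=1$.) To our knowledge, the correct dependence on the pool was unknown even for the plain arithmetic mean.

We find this dependence for every pool and every fixed positive weight vector. Our contributions are the following.

1) We define the rate depth $N$ and prove that stably weighted level averaging has worst-case violation rate of order $\min\{1,N\alpha'\}$. The constants do not depend on the pool or the prior. The lower bound requires small step sizes.
2) For dyadic pools we find five regimes. Uniform weights cost $K/\log K$, inverse-rate weights cost $\log^*K$, and inverse-square weights cost a constant. We also give a tight lower bound for weighting rules with a floor, and an upper bound for slowly learned weights.
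3) We show that a feedback delay $d$ can multiply the *long-run* violation rate of an average by order $d$. For a single expert, delay affects only the $O(1/T)$ term [1], [11].

## II. Problem Setup and Motivation

On day $t$, a threshold $\tau$ trusts the pixels whose uncertainty is at most $\tau$. The risk $r_t(\tau)\in[0,1]$ is the largest distortion among them, and is zero for an empty mask. A map $Q_t$, shared by the experts, converts a *level* $x\in\mathbb R$ into a threshold. For an internal target $\alpha'\in(0,1)$, let

$$v_t(x)=\mathbf 1\{r_t(Q_t(x))>\alpha'\}.$$

We say that $x$ is *violated* on day $t$ if $v_t(x)=1$.

The experts have rates $0<\eta_1\le\dots\le\eta_K$ and initial levels in $[0,B]$. They follow the update of [1], with window $w\ge1$ and delay $d\ge0$:

$$
\bar v_t^{(k)}=\frac1w\sum_{j=t-d-w+1}^{t-d}v_j\big(x_j^{(k)}\big),\qquad
x_{t+1}^{(k)}=x_t^{(k)}+\eta_k\big(\alpha'-\bar v_t^{(k)}\big).\tag{1}
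$$

Terms with $j\le0$ are zero. Immediate feedback, $w=1$ and $d=0$, gives ordinary ACI.

Given probability vectors $\omega_t$, we deploy $\tau_t=Q_t(\bar x_t)$, where $\bar x_t=\sum_k\omega_t^{(k)}x_t^{(k)}$. We measure

$$\mathrm{VR}_T=\frac1T\sum_{t=1}^Tv_t(\bar x_t),\qquad \mathrm{Risk}_T=\frac1T\sum_{t=1}^Tr_t(\tau_t)\le\alpha'+\mathrm{VR}_T .$$

**Assumption 1.**

- (A1) $r_t$ and $Q_t$ are nondecreasing.
- (A2) A safe fallback exists: $v_t(x)=0$ for $x<0$.
- (A3) The range is bounded: $v_t(x)=1$ for $x>B$.

Conditions (A1) and (A2) are the properties used in the proof in [1]. Only Corollary 3 needs (A3).

Our lower bounds use *step streams*, in which $Q_t$ is the identity and $r_t(\tau)=\mathbf 1\{\tau\ge b_t\}$ for a boundary $b_t\in[0,B]$. These satisfy all three conditions. A periodic step stream is realized by a fixed uncertainty map with one pixel per boundary value, where only the pixel of uncertainty $b_t$ is distorted on day $t$.

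**Unrestricted weights cost $K$.** Take immediate feedback, distinct rates, a common initial level, and $\alpha'=1/q$ for an integer $q>K$. After one day without violations, put the boundary at the highest level for $K$ days. This violates the experts one at a time, from fastest to slowest. With no further violations, all levels return to their start after $q$ days. Weights that follow the highest expert therefore have violation rate $K\alpha'$.

Any improvement must thus restrict the weights. Given a positive probability vector $\pi$ and $\kappa\ge1$, we call the weights *$\kappa$-stable around $\pi$* if

$$\max_k\frac{\omega_t^{(k)}}{\pi_k}\le\kappa\min_k\frac{\omega_t^{(k)}}{\pi_k}\qquad\text{for all }t.$$

Within this band they may depend on the data in any way. Fixed weights correspond to $\kappa=1$.

## III. Our Method

We peel the pool from its fast end. The mean rate of the $k$ slowest experts is

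$$\mu_\pi(k)=\frac{\sum_{j\le k}\pi_j\eta_j}{\sum_{j\le k}\pi_j}.$$

Set

$$k_1=K,\qquad k_{i+1}=\#\{k:\eta_k\le\mu_\pi(k_i)/2\}.\tag{2}$$

The *rate depth* $N=N(\pi)$ is the index with $k_N>0=k_{N+1}$. Each round at least halves the largest remaining rate, so

$$N\le\min\{K,\ 1+\log_2(\eta_K/\eta_1)\}.$$

**Theorem 1 (Upper bound).** *Assume (A1) and (A2), and let the weights be $\kappa$-stable around $\pi$. Then*

$$\mathrm{VR}_T\le120\,\kappa^3w(d+1)\,N\alpha'+O(1/T),$$

*uniformly over streams. Hence $\alpha'=\alpha/(1+120\kappa^3w(d+1)N)$ gives $\mathrm{Risk}_T\le\alpha+O(1/T)$.*

**Theorem 2 (Lower bound).** *Let $h=1+\lceil\log_2\kappa\rceil$, and suppose that*

$$B\ge\frac{15(w+d+1)\,\eta_K^2}{\theta\,\eta_1}\tag{3}$$

*with $\theta=\pi_1/\kappa$. There is a periodic step stream on which every weight sequence that is $\kappa$-stable around $\pi$ satisfies*

$$\liminf_{T\to\infty}\mathrm{Risk}_T=\liminf_{T\to\infty}\mathrm{VR}_T\ge\frac{N\alpha'}{4h+N\alpha'}.$$

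*In particular, risk control at level $\alpha$ requires $\alpha'\le4h\alpha/((1-\alpha)N)$.*

For ACI levels, where $B=1$, condition (3) holds once all rates are multiplied by a small enough common factor. This rescaling leaves $N$ unchanged.

The stream of Theorem 2 consists of a calm season, in which the experts spread out according to their rates, followed by a descending staircase of boundaries. Each step violates the average by exploiting a different layer of (2).

Theorem 1 shows that no stream gains more than a constant factor over this one. When an expert is far above the average, each violation reduces a potential function. The hard case is a tight cluster, where tiny displacements decide who is violated. There we use the fact that the motion of an expert between corrections, relative to any reference level, is affine in its rate. Four violations in quick succession would require three independent motions, and only two exist. The proofs are in the appendices.

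**Levels versus thresholds.** Like deterministic DtACI, we average levels. CARM averages the thresholds $Q_t(x_t^{(k)})$. The two coincide for affine $Q_t$, and in particular on step streams.

Theorem 1 also covers threshold averaging when the difference quotients of each $Q_t$ are positive and within a factor $\kappa'$ of one another. Indeed, if $Q_t(y)=\sum_k\omega_t^{(k)}Q_t(x_t^{(k)})$, then $\sum_k\omega_t^{(k)}s_k(x_t^{(k)}-y)=0$ for some difference quotients $s_k$. So $y$ is a $\kappa\kappa'$-stable average of the levels. CARM's grid map is a step function, so for that map Theorem 1 requires averaging the levels first.

## IV. Consequences and Examples

### A. Dyadic Pools

**The prior selects one of five regimes.** Call a pool *dyadic* if $\eta_k=2^{k-1}\eta_1$, as in [6]. Let $\log^*$ denote the iterated logarithm.

**Corollary 1.** *Fix $p,\kappa,w,d$, and take a dyadic pool with $\pi_k\propto\eta_k^{-p}$ that satisfies (3) with $\theta=\pi_1/\kappa$. For every $\kappa$-stable weighting rule, the worst long-run violation rate over streams satisfying (A1) and (A2) is $\Theta(\min\{1,N\alpha'\})$, where $N$ has the following order as $K\to\infty$.*

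| Exponent | $p<0$ | $p=0$ | $0<p<1$ | $p=1$ | $p>1$ |
|---|---|---|---|---|---|
| Order of $N$ | $K$ | $K/\log K$ | $\log K$ | $\log^*K$ | $1$ |

For $p\le1$ and fixed $\alpha'$, the lower bound of Theorem 2 tends to one as $K$ grows. The average is then violated on almost every day, although each expert is violated on at most a fraction $\alpha'$ of days. Thus (A1) and (A2) support no $K$-independent choice of $\alpha'$, even for uniform weights. For $p>1$, one choice works for all $K$.

**CARM's weight update does not prevent these violations.** Its loss is $(\alpha-r)^2$ for $r\le\alpha$ and $r-\alpha$ otherwise. Suppose $\alpha'\le\alpha\le1/2$, and give the distorted pixel in Theorem 2 distortion $\alpha+\alpha^2$ instead of $1$. Every expert then has loss $\alpha^2$ every day. The weights stay uniform, so the lower bound on $\mathrm{VR}_T$ applies.

### B. Learned Weights

**A weight floor has an unavoidable cost.** Fixed-share updates [12], used in [6] and [9], keep every weight above a floor $\theta$. The next bound holds however the remaining weight is assigned.

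**Corollary 2.** *Take a dyadic pool and $0<\theta\le1/(2K)$ satisfying (3), and put*

$$J=\Big\lceil\frac{K}{1+\lceil\log_2(1/\theta)\rceil}\Big\rceil.$$

*On one periodic step stream, every weight sequence with all entries at least $\theta$ has $\liminf_T\mathrm{VR}_T\ge J\alpha'/(4+J\alpha')$. Some fixed vector with this floor has depth at most $6J$, so the bound is tight up to a factor depending only on $w$ and $d$.*

Inflation that stays bounded as $K$ grows therefore requires a floor exponentially small in $K$.

**Slowly changing weights pay at most their average depth.**

**Corollary 3.** *Assume (A1)–(A3), and let the weights be positive with $\sum_{t\le T}\max_k|\log(\omega_{t+1}^{(k)}/\omega_t^{(k)})|=o(T)$. Then*

$$\limsup_T\mathrm{VR}_T\le120\,w(d+1)\,\alpha'\,\limsup_T\frac1T\sum_{t=1}^TN(\omega_t).$$

This covers the update $\omega_{t+1}^{(k)}\propto\omega_t^{(k)}\exp(-\gamma_t\ell_t^{(k)})$ with bounded losses and $\gamma_t\to0$. Such weights may eventually concentrate on any expert.

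### C. Sensitivity to the Feedback Delay

The factor $d+1$ in Theorem 1 cannot be replaced by $o(d)$.

**Theorem 3 (Cost of delay).** *Let $w=1$, $d\ge4$, and $\alpha'=1/q$ for an integer $q\ge d^2$. There are a pool and fixed weights of depth $N=1$, initial levels, and a periodic step stream such that*

$$\liminf_T\mathrm{VR}_T\ge\tfrac12\big(\lfloor d/2\rfloor-1\big)\alpha'.$$

## V. Conclusion

For stable weights, small step sizes and a fixed feedback protocol, the rate depth determines the worst-case violation rate of level averaging up to constants. The same $K$ experts can cost anything from a constant to order $K$, depending on the prior.

The results have several limits. Our constants are not optimized, and the union bound remains numerically better for small pools such as the four experts of [1]. The lower bounds use the identity map rather than CARM's rolling grid map. We do not know the optimal dependence on $w$ or $\kappa$, or whether the factors $N$ and $d$ must multiply. We make no claim about trusted area.

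## Appendix A. Proof of Theorem 1

Write $n=w+d$, $e_k=(n+1)\eta_k$, and $u^\pm=\max\{\pm u,0\}$. The first lemma is a version of the boundedness argument in [1], [3].

**Lemma 1 (One expert).** *If no level below $b$ is violated on the days in $[s,t)$, then*

$$x_t^{(k)}\ge\min\{x_s^{(k)}+\eta_k\alpha'(t-s),\ b\}-e_k.\tag{4}$$

*Under (A2), $x_t^{(k)}\ge-e_k$ for all $t$, and*

$$\sum_{i=s}^{t-1}\big|x_{i+1}^{(k)}-x_i^{(k)}\big|\le2\eta_k\alpha'(t-s)+x_s^{(k)}+e_k.\tag{5}$$

*Under (A3), $x_t^{(k)}\le B+e_k$ for all $t$.*

*Proof.* The sequence $\bar v^{(k)}$ is an average of shifts, by fewer than $n$ days, of the expert's violation indicators. Its sum over any interval therefore differs from the number of violations there by at most $n$.

If the expert is never violated in $[s,t)$, this gives (4). Otherwise, let $j$ be its last violation in $[s,t)$. Then $x_j^{(k)}\ge b$, and summing (1) over $[j,t)$ gives $x_t^{(k)}\ge b-e_k$. Under (A2), we may take $s=1$ and $b=0$ in (4), so $x_t^{(k)}\ge-e_k$.

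Each increment $\Delta$ in (1) satisfies $|\Delta|\le2\eta_k\alpha'-\Delta$. Summing gives (5).

Finally, under (A3), let $j<t$ be the expert's last day without a violation, or $j=1$ if there is none. Then $x_j^{(k)}\le B$, and $[j,t)$ contains at least $t-j-1$ violations. Summing (1) gives $x_t^{(k)}\le B+e_k$. ∎

The main lemma says that a slowly moving level is rarely violated while a group of faster experts lies, on balance, above it.

**Lemma 2 (Slow reference).** *Assume (A1). Let $F$ be a nonempty set of experts with rates at least $\lambda>0$, and let $(m_t)$ be any real sequence. Put*

$$y_t^{(k)}=x_t^{(k)}-m_t,\qquad Z_t=\max_{k\in F}\frac{(y_t^{(k)})^+}{\eta_k},\qquad c_t=\alpha'+\frac{|m_{t+1}-m_t|}{\lambda}.$$

*Call day $t$ marked if $v_t(m_t)=1$ and*

$$\sum_{k\in F}\pi_k\big(y_t^{(k)}\big)^-\le\kappa\sum_{k\in F}\pi_k\big(y_t^{(k)}\big)^+.\tag{6}$$

*With $C=\sum_{t=s}^{T+d}c_t$, the number of marked days in $[s,T]$ is at most*

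$$(d+1)\big[24\kappa^2w\,(Z_s+C)+3\big].$$

*Proof.* Put $\varepsilon=1/(6\kappa^2w)$ and $z_t^{(k)}=y_t^{(k)}/\eta_k$. By (1), for $k\in F$,

$$z_{t+1}^{(k)}\le z_t^{(k)}+c_t-\bar v_t^{(k)}.\tag{7}$$

Say that $k$ is *corrected* on day $t$ if $\bar v_t^{(k)}>0$, in which case $\bar v_t^{(k)}\ge1/w$. On a marked day $t$, every expert with $y_t^{(k)}\ge0$ is violated, by (A1). It is therefore corrected on day $t+d$.

Fix a residue class modulo $d+1$. It suffices to show that it contains at most $4(Z_s+C)/\varepsilon+3$ marked days of $[s,T]$.

*Step 1 (large displacements).* By (7),

$$Z_{t+d+1}\le Z_t-\mathbf 1\{t\text{ marked}\}\min\{Z_t,1/w\}+\sum_{j=t}^{t+d}c_j.$$

Telescope along the class, using $Z_{j+1}\le Z_j+c_j$ before its first day. Since $\varepsilon\le1/w$, at most $(Z_s+C)/\varepsilon$ marked days of the class have $Z_t>\varepsilon$.

*Step 2 (small displacements).* We claim that the class has no four marked days $t_1<t_2<t_3<t_4$ with

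$$Z_{t_j}\le\varepsilon\quad(j=1,\dots,4),\qquad \sum_{t_1\le t<t_4}c_t\le\varepsilon.\tag{8}$$

Given the claim, group the days by the integer part of $\varepsilon^{-1}\sum_{s\le j<t}c_j$. Each group has at most three marked days of the class with $Z_t\le\varepsilon$. There are then at most $3(C/\varepsilon+1)$ such days, which proves the lemma. Suppose, for a contradiction, that (8) holds.

*Step 3 (overshoot forces growth).* Let $H_j=\{k\in F:y_{t_j}^{(k)}\ge0\}$, which is nonempty by (6). Define

$$W_j=\sum_{k\in H_j}\pi_k,\qquad P_j=\sum_{k\in H_j}\pi_k\eta_k,\qquad E_j=\sum_{k\in H_j}\pi_ky_{t_j}^{(k)}.$$

If $k\in F$ is corrected on some day of $[t_1,t_j)$, then (7) and (8) give

$$z_{t_j}^{(k)}\le2\varepsilon-\frac1w\le-\frac2{3w}.\tag{9}$$

Hence no member of $H_j$ is corrected in $[t_1,t_j)$.

For $i<j$, every member of $H_i$ is corrected on day $t_i+d<t_j$, so it satisfies (9). The four sets are therefore disjoint, and (6) on day $t_j$ gives $2P_i/(3w)\le\kappa E_j$. Also $E_i\le\varepsilon P_i$ for every $i$, because $Z_{t_i}\le\varepsilon$. With $\sigma=1/(4\kappa)$, these inequalities give

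$$E_i\le\varepsilon P_i\le\sigma E_j\le\sigma\varepsilon P_j\qquad(i<j).\tag{10}$$

In particular, $E_2,E_3>0$.

*Step 4 (linear dependence).* The vectors $(P_j,W_j)$, $j=2,3,4$, lie in $\mathbb R^2$. Choose $(\xi_2,\xi_3,\xi_4)\ne0$ with $\sum_j\xi_jP_j=\sum_j\xi_jW_j=0$. For $i=2,3$, put

$$D_{ij}=\alpha'(t_i-t_1)P_j-(m_{t_i}-m_{t_1})W_j,$$

so that $\sum_j\xi_jD_{ij}=0$.

If $i\le j$, the members of $H_j$ receive no correction in $[t_1,t_i)$. Hence

$$D_{ij}=\sum_{k\in H_j}\pi_k\big(y_{t_i}^{(k)}-y_{t_1}^{(k)}\big).$$

For $l\ne j$, disjointness and (6) give $\sum_{k\in H_j}\pi_ky_{t_l}^{(k)}\in[-\kappa E_l,0]$. Since $E_1\le E_i$, it follows that

$$D_{ii}\ge E_i,\qquad |D_{ij}|\le\kappa E_i\quad(i<j).$$

For the remaining entry, $W_2\le P_2/\lambda$, (8) and (10) give $|D_{32}|\le\varepsilon P_2\le\sigma E_3$.

The relations $\sum_j\xi_jD_{2j}=0$, $\sum_j\xi_jD_{3j}=0$ and $\sum_j\xi_jP_j=0$ now give, respectively,

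$$|\xi_2|\le\kappa|\xi_3|+\kappa|\xi_4|,\qquad |\xi_3|\le\sigma|\xi_2|+\kappa|\xi_4|,\qquad |\xi_4|\le\sigma^2|\xi_2|+\sigma|\xi_3|.$$

Put $X=|\xi_2|/\kappa$, $Y=|\xi_3|$ and $U=\kappa|\xi_4|$. Then

$$X\le Y+U,\qquad Y\le X/4+U,\qquad U\le X/16+Y/4.$$

The last two inequalities give $Y\le5X/12$ and $U\le X/6$. The first then gives $X\le7X/12$. So $\xi=0$, a contradiction. ∎

**Proof of Theorem 1.**

*Step 1 (reference levels).* For $i\le N$, define

$$g_{i,t}(m)=\sum_{k\le k_i}\pi_k\Big[\kappa\big(x_t^{(k)}-m\big)^+-\big(x_t^{(k)}-m\big)^-\Big].$$

This function is continuous and strictly decreasing. Let $m_{i,t}$ be its root, which lies between the smallest and largest levels. The root is an expectile, and the next comparison is the standard description of an expectile as a largest reweighted mean [13].

By stability, $a\pi_k\le\omega_t^{(k)}\le\kappa a\pi_k$ for some $a>0$ and all $k$. Thus

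$$0=\sum_k\omega_t^{(k)}\big(x_t^{(k)}-\bar x_t\big)\le a\,g_{1,t}(\bar x_t),$$

so $\bar x_t\le m_{1,t}$.

*Step 2 (assigning violations to layers).* Let $F_i=\{k:k_{i+1}<k\le k_i\}$. By (2), its rates exceed $\lambda_i=\mu_\pi(k_i)/2$.

Suppose $v_t(\bar x_t)=1$. Then $v_t(m_{1,t})=1$. Take the largest $i$ with $v_t(m_{i,t})=1$.

If $i=N$, then (6) holds with equality for $F_N$ and $m_{N,t}$. If $i<N$, then $m_{i+1,t}<m_{i,t}$ by (A1), so

$$g_{i,t}(m_{i,t})-g_{i+1,t}(m_{i,t})>0.$$

This implies (6) for $F_i$ and $m_{i,t}$. Every deployed violation is therefore a marked day for one of the $N$ layers.

*Step 3 (the references move slowly).* The function $u\mapsto\kappa u^+-u^-$ has slopes in $[1,\kappa]$. Hence

$$|m_{i,t+1}-m_{i,t}|\le\kappa\,\frac{\sum_{k\le k_i}\pi_k\big|x_{t+1}^{(k)}-x_t^{(k)}\big|}{\sum_{k\le k_i}\pi_k}.$$

By (5), these increments sum to at most $2\kappa\alpha'\mu_\pi(k_i)T+O(1)$ over $t\le T+d$.

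Apply Lemma 2 to $F_i$ and $m_{i,t}$, with $s=1$ and $\lambda=\lambda_i$. We have $Z_1\le B/\eta_1$ and

$$C\le(1+4\kappa)\alpha'T+O(1)\le5\kappa\alpha'T+O(1).$$

Each layer thus has at most $120\kappa^3w(d+1)\alpha'T+O(1)$ marked days. Summing over the layers proves the theorem. ∎

## Appendix B. Proof of Theorem 2

**Lemma 3 (Staircase).** *Fix indices $K=a_1>\dots>a_J\ge1$ and $\theta\in(0,1]$ satisfying (3). There is a periodic step stream on which $\liminf_T\mathrm{VR}_T\ge J\alpha'/(4+J\alpha')$ for every weight sequence with*

$$\omega_t^{(1)}\ge\theta,\qquad \mu_{\omega_t}(a_j)\ge2\eta_{a_{j+1}}\quad(j<J),\qquad\text{for all }t.\tag{11}$$

*Proof.*

*Step 1 (the stream).* Let

$$S=\Big\lfloor\frac{4e_K}{\theta\eta_1}\Big\rfloor+1,\qquad \beta_j=3S\eta_{a_{j+1}}\quad(0\le j<J),\qquad \beta_J=0.$$

Since $S\le5e_K/(\theta\eta_1)$, condition (3) gives $B\ge\beta_0\ge\dots\ge\beta_J$. A period begins with $\lceil3S/\alpha'\rceil$ days at boundary $\beta_0$. It continues with stages $j=1,\dots,J$, where stage $j$ has $S$ days at boundary $\beta_j$.

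*Step 2 (the experts).* At the start of a period, $x^{(k)}\ge-e_k$. By (4), on the first day of stage $j$,

$$x^{(k)}\ge\min\{3S\eta_k,\beta_{j-1}\}-2e_k.$$

For $k\le a_j$ the minimum is $3S\eta_k$. A level falls by at most $\eta_k$ per day, so throughout stage $j$,

$$x_t^{(k)}\ge2S\eta_k-2e_k\qquad(k\le a_j).$$

For the other experts, apply (4) from the start of the period with $b=\beta_j\le3S\eta_k$. Throughout stage $j$,

$$x_t^{(k)}\ge\beta_j-2e_k\qquad(k>a_j).$$

*Step 3 (the average).* By (11), $\beta_j\le\frac32S\mu_{\omega_t}(a_j)$, and this is trivial for $j=J$. On every day of stage $j$,

$$
\begin{aligned}
\bar x_t-\beta_j&\ge\Big(\sum_{k\le a_j}\omega_t^{(k)}\Big)\big(2S\mu_{\omega_t}(a_j)-\beta_j\big)-2e_K\\
&\ge\tfrac12\theta S\eta_1-2e_K>0.
\end{aligned}
$$

Each period therefore contains at least $JS$ deployed violations in at most $4S/\alpha'+JS$ days. ∎

**Proof of Theorem 2.** Let $J=\lceil N/h\rceil$ and $a_j=k_{1+(j-1)h}$. Stability gives $\omega_t^{(1)}\ge\pi_1/\kappa$ and $\mu_{\omega_t}(k)\ge\mu_\pi(k)/\kappa$.

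By (2), $\eta_{k_{i+1}}\le\mu_\pi(k_i)/2\le\eta_{k_i}/2$ for $i<N$. Hence, for $j<J$,

$$\eta_{a_{j+1}}\le2^{-h}\mu_\pi(a_j)\le\tfrac12\mu_{\omega_t}(a_j).$$

Lemma 3 applies, and $J\ge N/h$ gives the stated bound. On a step stream, $\mathrm{Risk}_T=\mathrm{VR}_T$. ∎

## Appendix C. Proofs of the Corollaries

**Corollary 1.** The first assertion combines Theorems 1 and 2. In a dyadic pool, one round of (2) maps $k$ to

$$k'=\lfloor\log_2(\mu_\pi(k)/\eta_1)\rfloor\le k-1.$$

Summing the geometric series gives the following, with constants depending only on $p$.

| Exponent | Order of $\mu_\pi(k)/\eta_1$ | $k'$ |
|---|---|---|
| $p<0$ | $2^k$ | $k-\Theta(1)$ |
| $p=0$ | $2^k/k$ | $k-\log_2k+O(1)$ |
| $0<p<1$ | $2^{(1-p)k}$ | $(1-p)k+O(1)$ |
| $p=1$ | $k$ | $\log_2k+O(1)$ |
| $p>1$ | $1$ | $O(1)$ |

The numbers of rounds needed to bring $K$ below a sufficiently large constant have the stated orders. Since $k'\le k-1$, only $O(1)$ further rounds remain. ∎

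**Corollary 2.** Let $h=1+\lceil\log_2(1/\theta)\rceil$ and $a_j=K-(j-1)h$ for $j\le J$. Then

$$\mu_{\omega_t}(a_j)\ge\theta\eta_{a_j}\ge2\eta_{a_{j+1}}\qquad(j<J),$$

so Lemma 3 gives the lower bound.

For tightness, take $\pi=(1-(K-1)\theta,\theta,\dots,\theta)$. Since $\pi_1\ge1/2$, we have $\mu_\pi(k)\le\eta_1+4\theta\eta_k$. If the next index $k'$ is positive, then $2\eta_{k'}\le\eta_1+4\theta\eta_k$, and so $\eta_{k'}\le4\theta\eta_k$. Every round but the last thus lowers the index by at least $\max\{1,\log_2(1/(4\theta))\}\ge h/5$. Hence $N\le1+5K/h\le6J$, and Theorem 1 applies. ∎

**Corollary 3.** Under (A2) and (A3), all levels lie in $[-e_K,B+e_K]$. The proof of Theorem 1 then applies to any interval of days. Its additive constant is independent of the interval and of $\pi$, because $\lambda_i\ge\eta_1/2$ and $Z_s\le(B+2e_K)/\eta_1$.

Fix $\delta>0$. Split $[1,T]$ into $o(T)$ intervals, on each of which every log-weight varies by at most $\delta$. On each interval, take as $\pi$ the vector $\omega_t$ of least depth. The weights there are $e^{2\delta}$-stable around $\pi$. Summing over the intervals gives

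$$T\,\mathrm{VR}_T\le120e^{6\delta}w(d+1)\alpha'\sum_{t\le T}N(\omega_t)+o(T).$$

Divide by $T$, let $T\to\infty$, and then let $\delta\to0$. ∎

## Appendix D. Proof of Theorem 3

Take $K=\lfloor d/2\rfloor$ experts of rate $1$, so that $N=1$. Use fixed weights $\pi_k\propto(2d+1)^k$, which satisfy $d\sum_{i<j}\pi_i\le\pi_j/2$. Let $\delta=\pi_1/(4K)$, $B=4d+2$, and $x_1^{(k)}=2d+1-k\delta$.

*Step 1 (bursts).* When no feedback is pending, expert $k$ has level

$$2d+1+\alpha'(t-1)-n_k-k\delta,$$

where $n_k$ counts its violations. So a smaller count means a higher level, with ties going to the smaller index.

New violations do not change the differences between levels during their first $d+1$ days. For any $\ell\le d+1$, we can therefore violate exactly a chosen top segment of this order on $\ell$ consecutive days. We then wait $d$ days at boundary $B$, after which no feedback is pending. Call this a *burst* of length $\ell$.

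*Step 2 (rounds).* Run rounds $j=1,\dots,K-1$. Round $j$ starts with $n_k=2j-2$ for $k\ge j$, and $n_i=2i+d>2j$ for $i<j$. It has three bursts.

1) Violate expert $j$ once, so that $n_j=2j-1$.
2) Violate experts $j+1,\dots,K$ twice, so that their counts are $2j$.
3) Put the boundary at $\bar x_t$ for $d+1$ days.

Before the third burst, $j$ is the highest expert and $j+1$ is second. For $i<j$ we have $n_i-2j\le d$. Hence

$$\bar x_t-x_t^{(j+1)}\ge\pi_j-d\sum_{i<j}\pi_i-K\delta>0.$$

The third burst thus violates the average $d+1$ times, and violates no expert other than $j$. It ends with $n_j=2j+d$, as the next round requires.

*Step 3 (closing the period).* All counts are now at most $2d$. Apply bursts of length one to the highest expert until every count equals $2d$. In total the bursts take at most $2dK(d+1)\le2dq$ days.

Hold the boundary at $B$ until $2dq$ days have passed. Every level is then back at its initial value, with no feedback pending. All levels stay strictly between $0$ and $B$, so every boundary used is admissible and the waiting days cause no violations. Repeating the period gives

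$$\liminf_T\mathrm{VR}_T\ge\frac{(K-1)(d+1)}{2dq}\ge\frac{K-1}{2}\,\alpha'.\qquad∎$$
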